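# Proper Learning of Sat-k $\mathcal{O}(\log n)$-DNF formulas with membership queries is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constant $k$, Sat-$k$ $\mathcal{O}(\log n)$-DNF formulas are exactly learnable in polynomial time from membership queries, and Domingo asked whether they are properly learnable. We show that, for every constant $k\ge1$, a deterministic polynomial-time proper learner exists if and only if P = NP. The hardness holds for disjoint targets of DNF and CNF size at most $n$, even if the learner may use Sat-$k$ DNF formulas of any width as equivalence queries and as output. We also show unconditionally that, for constant $k$, rewriting a Sat-$(k+1)$ $(\log n)$-DNF as a Sat-$k$ DNF can require $n^{\Omega(\log n/\log\log n)}$ terms.

## 1 Introduction

Many algorithms for learning classes of DNF formulas return a hypothesis that is not a DNF formula. A good example is the class Sat-$k$ DNF, in which no assignment satisfies more than $k$ terms. For constant $k$ it is exactly learnable with membership and equivalence queries, using automata as hypotheses [**BCV96**]. If the terms have $\mathcal{O}(\log n)$ literals, membership queries suffice, and the hypothesis is a Fourier expansion [**KM93**, **BF+94**]. Domingo [**Dom96**] gave a learner with depth-3 hypotheses, measuring its time in both the DNF and the CNF size of the target. He asked whether Sat-$k$ $\mathcal{O}(\log n)$-DNF can be learned *properly* in polynomial time from membership queries.

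We show that, for every constant $k$, this improvement is possible if and only if P = NP. The hardness persists under several relaxations at once. The target may be promised to be disjoint (Sat-1), with DNF and CNF size at most $n$. The hypothesis may be any Sat-$k$ DNF that the learner has time to write. Equivalence queries with such hypotheses may be allowed. Behind this is an inapproximability theorem: for all constants $k$ and $\alpha$, it is NP-hard to tell whether a given Sat-$(k+1)$ $(\log n)$-DNF has an equivalent disjoint $(\log n)$-DNF, or has no equivalent Sat-$k$ DNF with at most $n^\alpha$ terms.

The closest NP-hardness results for learning with queries do not settle the question. Feldman [**Fel09**] proved that proper PAC learning of general DNF is hard even with membership queries, for targets that need not lie in our class. He also proved hardness of minimizing a DNF given its truth table. Instances of that kind cannot exclude all polynomial-time learners here, because a truth table of polynomial length is itself a disjoint $\mathcal{O}(\log n)$-DNF. Koch, Strassle and Tan [**KST23**, **KST24**] proved that PAC learning decision trees with queries is NP-hard when the hypothesis tree must be within a constant factor of the optimal size. To exclude every polynomial-time learner we need a gap larger than any fixed polynomial.

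On the structural side, Göös, Kiefer and Yuan [**GKY22**] showed that the disjunction of two disjoint DNFs of width $w$ can need width $\tilde\Omega(w^2)$ as a disjoint DNF. This separates Sat-2 from Sat-1. Our main gadget separates Sat-$(k+1)$ from Sat-$k$ for every constant $k$, with a size bound of $n^{\Omega(\log n/\log\log n)}$. The bound is optimal up to the factor $\log\log n$.

The hard target is a disjunction of $k+1$ events, each of which names a vertex of a graph. Several events can occur together only if their vertices form a clique. To make the formula disjoint, the events that occur must elect a leader, and so they must detect each other. Detecting an event directly takes many literals. However, each event leaves notes in mailboxes of its neighbors, and a narrow term can afford to read a few mailboxes. Choosing which ones to read is NP-hard.

Section 2 fixes the notation and recalls two tools. Section 3 introduces the gadget and proves the separation. Section 4 contains the reduction and its consequences for learning, and Section 5 lists open problems.

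## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are in base 2. A *DNF* is a disjunction of distinct satisfiable terms, listed in some fixed order. Its *width* is the largest number of literals in a term, and a $w$-DNF has width at most $w$. We use the same words for CNF formulas. The least numbers of terms and clauses in a DNF and a CNF for $f$ are $d(f)$ and $c(f)$. A term *touches* a set of variables if it contains one of them, negated or not.

A DNF is *Sat-$k$* if every assignment satisfies at most $k$ of its terms, and *disjoint* if it is Sat-1. A Sat-$k$ $w$-DNF has at most $k2^w$ terms, since each term covers at least a fraction $2^{-w}$ of the assignments. The accepting paths of a decision tree of depth $w$ form a disjoint $w$-DNF.

We work in the exact learning model of [**Ang88**]. Learners are deterministic unless stated otherwise, and randomized learners succeed with probability at least $2/3$. We say that Sat-$k$ $\mathcal{O}(\log n)$-DNF is *properly learnable* if, for every constant $A$, some algorithm learns the Sat-$k$ $(A\log n)$-DNFs on $n$ variables and outputs a Sat-$k$ DNF of width $\mathcal{O}(\log n)$.

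By inclusion and exclusion, a Sat-$k$ DNF $h$ satisfies

$$h=\sum_{1\le |S|\le k}(-1)^{|S|+1}\prod_{T\in S}T, \tag{1}$$

where $S$ ranges over sets of terms of $h$. In particular, a Sat-$k$ $w$-DNF is a multilinear polynomial with integer coefficients and degree at most $kw$.

**Proposition 1.** *For constant $k$, we can test in polynomial time whether a DNF is Sat-$k$. Given two Sat-$k$ DNFs, we can in polynomial time find an assignment on which they differ, or report that there is none.*

*Proof.* For the first claim, check that no $k+1$ terms are simultaneously satisfiable. For the second, (1) writes $(h-h')^2$ as a linear combination of polynomially many terms. Hence we can count the disagreements of $h$ and $h'$ in any subcube. If there is one, we find it by fixing the variables one at a time. □

The next lemma turns bounds on width into bounds on size. It is the usual substitution argument from proof complexity (see [**Ben09**]). Let $f^\oplus(x,y)=f(x\oplus y)$.

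**Lemma 2.** *(a) A $w$-DNF for $f$ with $s$ terms yields a $2w$-DNF for $f^\oplus$ with at most $s2^w$ terms, which is Sat-$k$ if the original is. The same bounds on width and size hold for CNFs.*

*(b) If $f^\oplus$ has a Sat-$k$ DNF with $s\ge1$ terms, then $f$ has a Sat-$k$ DNF of width at most $3\log s$.*

*Proof.* For (a), replace each term by the pairwise disjoint terms that fix both $x_i$ and $y_i$, with the required parity, for each of its indices $i$. For CNFs, apply this to $\neg f$.

For (b), choose for each $i$ one of $x_i,y_i$ at random, set it to a random bit $\beta_i$, and substitute $z_i\oplus\beta_i$ for the other. The result is a Sat-$k$ DNF for $f(z)$. A term involving $\ell$ indices survives with probability at most $(3/4)^\ell$, which is less than $1/s$ if $\ell>3\log s$. So some choice eliminates all such terms. □

## 3 Separating Sat-k from Sat-(k+1) formulas

We need a device that holds at most one value. The value should have a short certificate, yet a narrow Sat-$k$ DNF should rarely notice when it is written. Our device is a variant of the pointer functions of [**GPW18**]. The distribution with one marked cell per column follows [**GJPW18**], and storing a whole certificate in a hidden cell is in the spirit of cheat sheets [**ABK16**].

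Let $m$ be a power of two, and let $B$ satisfy $1+B\log m\le m/2$. A *cell* consists of a *flag* variable and $m$ *data* variables. It is *flagged* if its flag is 1. A *column* consists of $m$ cells. It *shows* $y\in\{0,1\}^m$ if exactly one of its cells is flagged and that cell has data $y$. A decision tree of depth $2m$ determines what a column shows, if anything.

**Definition 3.** A *register* consists of $B$ columns. The data of each of its cells is read as a triple $(e,p,z)$, where $e$ is the *active bit*, $p\in[m]^B$, and $z$ fills the remaining bits, of which there are at least $m/2$. The register *holds $z$ at column $j$* if column $j$ shows some $(1,p,z)$ and, for each $j'\ne j$, cell $p_{j'}$ of column $j'$ is flagged and has active bit 0.

Call a column *quiet* if it has a flagged cell with active bit 0. If a register holds a value at column $j$, then $j$ is its only column that is not quiet. Thus a register holds at most one value, at a unique column. Given $j$, a decision tree of depth $2m+2B\le 3m$ determines whether it holds a value at $j$, and which.

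A register is *idle* with *needles* $p\in[m]^B$ if cell $p_j$ is the only flagged cell of column $j$, for each $j$, and all data are zero. We call that cell the needle of column $j$. An idle register holds no value. To *set it to $z$ at column $j$*, we write $(1,p,z)$ in the needle of column $j$. This changes only that cell, and only from zeros to ones.

**Lemma 4.** *Let $h$ be a Sat-$k$ $W$-DNF whose variables include $\rho$ registers, and fix all the other variables. Make the registers idle with independent uniform needles, and suppose that $h$ is true for every choice of needles. Let $T$ be the first satisfied term. Independently, choose a uniform column in each register. Then $T$ touches the needle of some chosen column with probability at most*

$$\sqrt{\frac{2k\rho W}{Bm}}.$$

*Proof.* For a column $\gamma$, let $\theta_\gamma$ be the probability that $T$ touches its needle, and let $\omega_\gamma$ be the expected number of its cells that $T$ touches. We claim that $\theta_\gamma^2\le 2k\omega_\gamma/m$.

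Fix all the needles outside $\gamma$. Let $T_i$ be the first satisfied term when the needle of $\gamma$ is cell $i$, and let $t_i$ be the number of cells of $\gamma$ that $T_i$ touches. Let $P$ be the set of $i$ such that $T_i$ touches cell $i$. Join distinct $i,i'\in P$ if $T_i$ touches cell $i'$ or $T_{i'}$ touches cell $i$. This graph has $E\le\sum_{i\in P}(t_i-1)$ edges.

Let $J$ be an independent set, and flag exactly the cells of $J$ in $\gamma$. Every $T_i$ with $i\in J$ is then satisfied, because it touches no cell of $J\setminus\{i\}$. These terms are distinct, because only $T_i$ among them touches cell $i$. Hence $|J|\le k$. If $P$ is nonempty, Turán's theorem gives an independent set of size at least $|P|^2/(2E+|P|)$. In all cases, therefore,

$$\left(\frac{|P|}{m}\right)^2\le\frac{2k}{m}\cdot\frac1m\sum_{i=1}^m t_i .$$

Averaging over the other needles and using convexity proves the claim.

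There are $\rho B$ columns, and $\sum_\gamma\omega_\gamma\le W$. By the Cauchy–Schwarz inequality, the probability in the statement is at most

$$\frac1B\sum_\gamma\theta_\gamma\le\frac1B\sqrt{\rho B\cdot\frac{2kW}{m}}=\sqrt{\frac{2k\rho W}{Bm}}. \qquad □$$

**Theorem 5.** *For every constant $k\ge1$ and all large $n$, there is a Sat-$(k+1)$ $(\log n)$-DNF on $n$ variables for which every equivalent Sat-$k$ DNF has $n^{\Omega(\log n/\log\log n)}$ terms.*

*Proof.* Let $m$ be a power of two with $(\log n)/12<m\le(\log n)/6$, and let $B=\lfloor m/(4\log m)\rfloor$. Take $k+1$ registers, and let $g$ be true when at least one holds a value. The accepting paths of the trees above, one tree for each register and column, form a Sat-$(k+1)$ $3m$-DNF for $g$.

Suppose that $g$ has a Sat-$k$ DNF of width $W<Bm/(2k^2(k+1)^2)$. Choose random needles and a random column in each register. Let $x_t$ be the assignment in which register $t$ is set to the zero string at its chosen column and the others are idle. Let $T_t$ be the first term satisfied by $x_t$. By Lemma 4 with $\rho=k$, the term $T_t$ touches the needle of the chosen column of another register with probability less than $1/(k+1)$. Fix an outcome in which this happens for no $t$.

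Setting all $k+1$ registers now satisfies every $T_t$. Each $T_t$ touches the needle of the chosen column of register $t$, since otherwise it would be true with all registers idle. So these $k+1$ terms are distinct, a contradiction.

Thus every Sat-$k$ DNF for $g$ has width $\Omega(m^2/\log m)$. Apply Lemma 2, and pad $g^\oplus$ to $n$ variables. □

For $k=1$, a bound of this form, up to powers of $\log\log n$ in the exponent, follows from [**GKY22**]. Bounded ambiguity hierarchies were separated earlier relative to oracles [**Bei89**], where the ambiguity bound only has to hold on the constructed oracle. Here it must hold on all assignments, which limits the possible gap.

Indeed, a standard argument turns a Sat-$k$ $w$-DNF into a decision tree of depth $kw^2$. If the function is not constant, every implicant touches every monomial of maximum degree in its polynomial. Querying the variables of an implicant of width at most $w$ therefore lowers the degree, and by (1) this can happen at most $kw$ times. So the formula of Theorem 5 has a disjoint DNF with $n^{\mathcal{O}(\log n)}$ terms.

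## 4 Learning Sat-k $\mathcal{O}(\log n)$-DNF formulas properly

We first prove that a labeling problem on graphs is NP-hard. We then encode it in a formula and derive the results on learning.

### 4.1 Labeling watch graphs

**Definition 6.** A *watch graph* consists of an $r$-partite graph with parts $V_1,\dots,V_r$, a set $\Sigma$ of labels, and a set $X_{uv}\subseteq\Sigma$ for every ordered pair of adjacent vertices.

A labeling $\lambda$ of the vertices is *watchful* if, on every edge $uv$, we have $\lambda(u)\in X_{uv}$ or $\lambda(v)\in X_{vu}$.

Given a list $L(v)\subseteq\Sigma$ for each vertex, an $r$-clique is *blind* if $L(u)\neq\Sigma$ and $L(u)\cap X_{uv}=\emptyset$ for all distinct $u,v$ in it. The graph is *$K$-blind* if every choice of lists of average size at most $K$ has a blind $r$-clique.

One should think of $X_{uv}$ as the set of labels with which $u$ sees $v$. We reduce from Label Cover in its regular form.

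**Theorem 7.** [**AL+98**, **Raz98**, **Fei98**] *For every $\delta>0$ there are a finite set $\Sigma$, positive integers $d_1,d_2$, and a polynomial-time algorithm with the following property. It maps a 3-CNF $\varphi$ to a bipartite graph with sides $Y$ and $Z$, in which all degrees are $d_1$ on $Y$ and $d_2$ on $Z$, and to a map $\pi_{yz}:\Sigma\to\Sigma$ for each edge. If $\varphi$ is satisfiable, some labeling $\lambda:Y\cup Z\to\Sigma$ has $\pi_{yz}(\lambda(y))=\lambda(z)$ on all edges. Otherwise, every labeling achieves this on at most a fraction $\delta$ of the edges.*

Our reduction borrows from the set cover reductions of [**LY94**, **Fei98**]. Those reductions put many covering conditions on each constraint, whereas a watch graph has only one condition per edge. We therefore spread the conditions at random over copies of the vertices, much as in [**FV98**].

**Proposition 8.** *For all $r\ge2$ and finite $\Sigma$ there are integers $\ell\ge1$ and $q=2^{|\Sigma|+1}\ell$, and maps $\chi_{ts}:[q]^2\to2^\Sigma\times2^\Sigma$ for $1\le t<s\le r$, with the following property. For all $S_1,\dots,S_r\subseteq[q]$ of size $\ell$ and all $A_1,\dots,A_r\subseteq\Sigma$, there are $\sigma_t\in S_t$ such that $\chi_{ts}(\sigma_t,\sigma_s)=(A_t,A_s)$ for all $t<s$.*

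*Proof.* Let $\ell>r$ be prime, and choose all values of the maps independently and uniformly. Fix the sets $S_t$ and $A_t$, and identify each $S_t$ with $\mathbb Z_\ell$. Consider the $\ell^2$ tuples $(\mu+t\nu)_{t\in[r]}$ with $\mu,\nu\in\mathbb Z_\ell$. Two of them agree in at most one position, so they succeed independently. Each succeeds with probability at least $2^{-r^2|\Sigma|}$, and all fail with probability at most $\exp(-\ell^22^{-r^2|\Sigma|})$. There are at most $2^{r(q+|\Sigma|)}=2^{\mathcal{O}(\ell)}$ choices of the sets, so the union bound applies for large $\ell$. □

**Lemma 9.** *For all integers $r\ge2$ and $K\ge1$ there are a finite set $\Sigma$, an integer $\Delta\ge1$, and a polynomial-time algorithm that maps a 3-CNF $\varphi$ to an $r$-partite watch graph with labels $\Sigma$ and degree at most $\Delta$. The graph has a watchful labeling if $\varphi$ is satisfiable, and is $K$-blind otherwise.*

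*Proof.* Let $K'=4r^2K$. Apply Theorem 7 with $\delta=1/(rK')^2$, and then Proposition 8. The maps $\chi_{ts}$ have constant size. For $y,y'\in Y$, possibly equal, call a pair of labels $(a,a')$ *consistent* if $\pi_{yz}(a)=\pi_{y'z}(a')$ for every common neighbor $z$.

Let $V_t=Y\times\{t\}\times[q]$. Take $u=(y,t,\sigma)$ and $v=(y',s,\sigma')$ with $t<s$, and let $(A,A')=\chi_{ts}(\sigma,\sigma')$. We join $u$ and $v$ if $y$ and $y'$ have a common neighbor and $A\times A'$ contains no consistent pair. In that case we put $X_{uv}=\Sigma\setminus A$ and $X_{vu}=\Sigma\setminus A'$. The degree is at most $\Delta=rqd_1d_2$.

If $\varphi$ is satisfiable, give every copy of $y$ the label of $y$ in a perfect labeling. The labels on each edge form a consistent pair, which lies outside $A\times A'$. So this labeling is watchful.

Now let $\varphi$ be unsatisfiable. A random labeling satisfies each Label Cover edge with probability $1/|\Sigma|$, so $|\Sigma|\ge1/\delta>K'$. Take lists of average size at most $K$. Call $y$ *light* if the lists of its $rq$ copies have total size at most $2r^2Kq$. At most a fraction $1/(2r)$ of $Y$ is not light.

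If $y$ is light, then for each $t$ at least $q/2$ of its copies in $V_t$ have lists of size at most $K'$. Hence there are a set $S_t(y)\subseteq[q]$ of size $\ell$ and a set $A_t(y)$ of at most $K'$ labels such that $L(y,t,\sigma)=A_t(y)$ for all $\sigma\in S_t(y)$.

Choose a uniform $z\in Z$ and independent uniform neighbors $y_1,\dots,y_r$ of $z$. Each $y_t$ is uniform in $Y$, so all are light with probability at least $1/2$. For $t<s$, let $E_{ts}$ be the event that $y_t$ and $y_s$ are light and

$$\pi_{y_tz}(A_t(y_t))\cap\pi_{y_sz}(A_s(y_s))\ne\emptyset .$$

To bound its probability, label each $y$ with a random element of $A_t(y)$. Label each $z$ with $\pi_{y'z}(a')$, where $y'$ is a random neighbor and $a'$ is a random element of $A_s(y')$. Use an arbitrary label when a set is empty or undefined. In expectation this satisfies at least a fraction $\Pr[E_{ts}]/K'^2$ of the edges. Hence $\Pr[E_{ts}]\le\delta K'^2=1/r^2$, and the union of the events $E_{ts}$ has probability less than $1/2$.

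So there are light $y_1,\dots,y_r$ with a common neighbor such that no $A_t(y_t)\times A_s(y_s)$ with $t<s$ contains a consistent pair. Proposition 8 gives $\sigma_t\in S_t(y_t)$ with $\chi_{ts}(\sigma_t,\sigma_s)=(A_t(y_t),A_s(y_s))$ for all $t<s$. The vertices $v_t=(y_t,t,\sigma_t)$ form a clique. They satisfy $X_{v_tv_s}=\Sigma\setminus L(v_t)$ for $s\neq t$, and $|L(v_t)|\le K'<|\Sigma|$. The clique is therefore blind. □

### 4.2 Encoding a watch graph as a formula

Fix integers $k,C\ge1$, and let $r=k+1$ and $K=8r^2C$. Let $G$ be a watch graph produced by Lemma 9 with parameters $r$ and $K+1$. Define the constants

$$D=\Delta^2+1,\qquad b=D+\Delta|\Sigma|,\qquad Q=2K|\Sigma|,\qquad B=8k(r+D^2)Kb|\Sigma|^2 .$$

Let $N$ be the number of vertices. We may assume that $N$ is large, because taking disjoint copies of $G$ preserves both cases of Lemma 9. Let $m$ be the least power of two with $m\ge8\log N$, and put

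$$w=8r^2bm,\qquad\text{so that}\qquad Cw=Kbm .$$

Color the vertices greedily with $D$ colors, so that distinct vertices at distance at most two have different colors. In particular, a vertex has at most one neighbor of each color.

Our function has three kinds of variables:

- a *ticket register* $I_t$ for each part $t\in[r]$;
- a *pair register* $R_{ii'}$ for each unordered pair of distinct colors;
- a *mailbox* $M(u,t,\kappa,a)$ for each $t\in[r]$, vertex $u\notin V_t$, *key* $\kappa\in[Q]$ and label $a\in\Sigma$.

A register has $B$ columns, as in Section 3. A mailbox is simply a collection of $b$ columns. Part $t$ writes in $M(u,t,\kappa,a)$ and vertex $u$ may read it. The key will hide the mailbox in use from the other readers.

Let $v\in V_t$ have color $i$. A *ticket* for $v$ specifies $v$ together with

1. a key $\kappa(v,s)$ for each $s\ne t$, and a key $\kappa(u,t)$ for each neighbor $u$ of $v$;
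2. a column of $R_{ii'}$ for each color $i'\ne i$;
3. a column of $M(u,t,\kappa(u,t),a)$ for each neighbor $u$ of $v$ and each $a\in X_{uv}$.

The ticket *prescribes* a value for each $R_{ii'}$. If $v$ has a neighbor $u\in V_s$ of color $i'$, this value is the set $\{(v,\kappa(v,s)),(u,\kappa(u,t))\}$. Otherwise it is $\{v\}$. We fix injective encodings of tickets and of prescribed values. They need at most $2\log N+\mathcal{O}(1)\le m/2$ bits, so they fit in a register.

Part $t$ is *on at column $j$* if

- $I_t$ holds, at column $j$, a ticket for a vertex of $V_t$;
- each pair register in item 2 holds its prescribed value at the specified column;
- each mailbox column in item 3 shows the number $j$.

Let $f_G$ be true when some part is on. A part is on at no more than one column. A decision tree $\mathit{Test}(t,j)$ of depth at most $3Dm+2\Delta|\Sigma|m\le3bm$ decides whether $t$ is on at $j$, and if so reads its ticket.

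**Proposition 10.** *The function $f_G$ has a Sat-$r$ $w$-DNF, computable from $G$ in polynomial time. It also has a $w$-CNF with at most $2^w$ clauses.*

*Proof.* For the DNF, take the accepting paths of all the trees $\mathit{Test}(t,j)$. They have depth $\mathcal{O}(\log N)$, and each part contributes at most one satisfied term.

Part $t$ is not on exactly in two cases. Either all columns of $I_t$ are quiet, or some column $j$ is not quiet and $\mathit{Test}(t,j)$ rejects. The first case is a DNF with $m^B\le2^m$ terms of width $2B$. The second is a disjunction of $B$ decision trees of depth at most $(3b+2)m$. Together they form a $6bm$-DNF with at most $2^{6bm}$ terms. Multiplying out over the $r$ parts gives a $w$-DNF for $\neg f_G$ with at most $2^w$ terms. □

**Proposition 11.** *Suppose that distinct parts $t$ and $s$ are on, with tickets for $v\in V_t$ and $u\in V_s$. Then $u$ and $v$ are adjacent, and their tickets agree on $\kappa(v,s)$ and $\kappa(u,t)$.*

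*Proof.* Whether or not $u$ and $v$ have the same color, there is a pair register for which both tickets prescribe a value. It holds only one value, which must mention both $u$ and $v$. A value prescribed by the ticket for $v$ mentions only $v$ and possibly one neighbor. So $u$ is that neighbor, and both tickets prescribe $\{(v,\kappa(v,s)),(u,\kappa(u,t))\}$. □

**Lemma 12.** *If $G$ has a watchful labeling $\lambda$, then $f_G$ has a disjoint $w$-DNF.*

```
procedure Look(t, s)
  /* part t is known to be on, with a ticket for v */
  read the b columns of the mailbox M(v, s, κ(v,s), λ(v))
  for each j in [B] shown by one of them
      check whether I_s holds a value at column j
  if some j passes the check then return Test(s, j)
  else reject
```

**Fig. 1.** Part $t$ looks for part $s\neq t$.

*Proof.* Consider the procedure of Figure 1. At most one $j$ passes the check, so it reads at most $2bm+3bm+3bm=8bm$ variables. Say that $t$ *sees* $s$ if $t$ is on and the procedure accepts. In that case $s$ is on too, and its ticket has been read.

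Of any two parts that are on, one sees the other. Indeed, their vertices $v\in V_t$ and $u\in V_s$ are adjacent by Proposition 11, and by symmetry we may assume $\lambda(v)\in X_{vu}$. The tickets agree on $\kappa(v,s)$. Hence the ticket for $u$ specifies a column of the mailbox that $\mathit{Look}(t,s)$ reads. That column shows the $j$ at which $s$ is on.

Consider the directed graph of the relation "sees" on the parts that are on. Call $t$ a *leader* if every $s$ reachable from $t$ satisfies $s\ge t$ and can reach $t$. If some part is on, the least element of a strongly connected component with no outgoing arcs is a leader. There cannot be two leaders: one would see the other, so each would reach the other, and each would be at least the other.

For each $(t,j)$, build a decision tree that runs $\mathit{Test}(t,j)$ and rejects if the test does. Otherwise it explores all parts reachable from $t$ by calls to $\mathit{Look}$, and accepts if $t$ is the leader. Its depth is at most $3bm+8r(r-1)bm\le w$. Exactly one of these trees accepts when $f_G$ is true, and none accepts otherwise. Their accepting paths form the required DNF. □

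**Lemma 13.** *If $G$ is $(K+1)$-blind, then $f_G$ has no Sat-$k$ DNF of width at most $Cw$.*

*Proof.* Suppose that $h$ is such a DNF, so its width is at most $Kbm$. We extract lists from $h$, and then use a blind clique to satisfy $k+1$ terms at once.

*One assignment for each vertex.* Choose the following independently and uniformly:

- a key $\kappa(u,t)$ for every $t$ and $u\notin V_t$;
- needles and one column in every register;
- one of the $bm$ cells in every mailbox.

The *chosen cell* of a register is the needle of its chosen column. The chosen column of a mailbox is the one containing its chosen cell. These keys and columns determine a ticket for every vertex.

Let $v\in V_t$ have color $i$. Say that $v$ *uses* $I_t$ and the registers $R_{ii'}$ with $i'\ne i$. We define an assignment $x_v$. Start with all registers idle, with the chosen needles, and all mailboxes zero. Set $I_t$ to the ticket for $v$, and each $R_{ii'}$ to its prescribed value, at their chosen columns. For each neighbor $u$ and each $a\in X_{uv}$, flag the chosen cell of $M(u,t,\kappa(u,t),a)$ and write in it the number of the chosen column of $I_t$.

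Part $t$ is on in $x_v$. Let $T_v$ be the first term of $h$ that $x_v$ satisfies. Both $x_v$ and $T_v$ are determined without reference to

- the chosen columns of the registers that $v$ does not use;
- the chosen cells of the mailboxes $M(\cdot,s,\cdot,\cdot)$ with $s\ne t$;
- the keys $\kappa(u,s)$ with $u\ne v$ and $s\ne t$.

*The lists.* Let $L_0(v)$ be the set of labels $a$ such that $T_v$ touches the chosen cell of $M(v,s,\kappa(v,s),a)$ for some $s\ne t$. The term touches at most $Kbm$ cells. Given $T_v$, each cell of a mailbox $M(v,s,\cdot,\cdot)$ is the chosen one with probability $1/(bm)$. Hence $\mathbb E|L_0(v)|\le K$.

Call $v$ *lucky* if $T_v$ touches the chosen cell of

(a) a register that $v$ does not use, or

(b) a mailbox $M(u,s,\kappa(u,s),a)$ with $u\ne v$ and $s\ne t$.

For (a), condition on everything except the needles and chosen columns of the unused registers. This fixes $x_v$ outside those registers, of which there are at most $r+D^2$. By Lemma 4, the probability of (a) is at most

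$$\sqrt{\frac{2k(r+D^2)Kbm}{Bm}}=\frac1{2|\Sigma|}.$$

For (b), a touched cell of $M(u,s,\kappa,a)$ counts only if it is the chosen cell and $\kappa=\kappa(u,s)$. Given $T_v$, this has probability $1/(Qbm)$. So (b) has probability at most $K/Q=1/(2|\Sigma|)$.

Let $L(v)=\Sigma$ if $v$ is lucky, and $L(v)=L_0(v)$ otherwise. Then $\mathbb E|L(v)|\le K+1$ for every $v$. Fix an outcome in which the average list size is at most $K+1$. There is a blind clique $v_1,\dots,v_r$ with $v_t\in V_t$. None of its vertices is lucky, since their lists differ from $\Sigma$.

*Combining the assignments.* Let $x$ be the bitwise OR of $x_{v_1},\dots,x_{v_r}$. We claim that $x$ satisfies each $T_{v_t}$. It suffices to show, for $s\ne t$, that $T_{v_t}$ contains no variable that is 1 in $x_{v_s}$ and 0 in $x_{v_t}$.

- A register that $v_s$ does not use has no such variable. It is idle in $x_{v_s}$, and the needles are common to both assignments.
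- The only register used by both vertices is the pair register of their colors. It has the same contents in both assignments, because the vertices are adjacent and the keys, needles and column are common.
- In a register used by $v_s$ but not by $v_t$, such variables lie in the chosen cell. This cell is untouched because (a) fails for $v_t$.
- In the mailboxes, such variables lie in the chosen cell of some $M(u,s,\kappa(u,s),a)$, where $u$ is adjacent to $v_s$ and $a\in X_{uv_s}$. If $u\ne v_t$, this cell is untouched because (b) fails for $v_t$. If $u=v_t$, blindness gives $a\notin L_0(v_t)$, and again the cell is untouched.

This proves the claim. Finally, $T_{v_t}$ touches the chosen cell of $I_t$. Otherwise it would remain true after erasing the data of that cell in $x_{v_t}$, which leaves all ticket registers idle and makes $f_G$ false. For $s\ne t$, the term $T_{v_s}$ does not touch that cell, because $v_s$ is not lucky. So $x$ satisfies $r=k+1$ distinct terms of $h$, a contradiction. □

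These lemmas give the inapproximability theorem.

**Theorem 14.** *For all constant integers $k,\alpha\ge1$, a polynomial-time algorithm maps each 3-CNF $\varphi$ to a Sat-$(k+1)$ $(\log n)$-DNF $F$ on $n=|\varphi|^{\mathcal{O}(1)}$ variables such that:*

1. *$F$ has an equivalent $(\log n)$-CNF with at most $n$ clauses.*
2. *If $\varphi$ is satisfiable, $F$ has an equivalent disjoint $(\log n)$-DNF, which has at most $n$ terms.*
3. *If $\varphi$ is unsatisfiable, every Sat-$k$ DNF equivalent to $F$ has more than $n^\alpha$ terms.*

*Proof.* Carry out the construction with $C=6\alpha$, and let $n=2^{2w}=N^{\mathcal{O}(1)}$. The function $f_G^\oplus$ has $\mathcal{O}(Nm^2)\le n$ variables, and we add irrelevant ones to reach $n$. Proposition 10 and Lemma 2(a) give $F$ and item 1. Lemmas 9, 12 and 2(a) give item 2.

Suppose that $F$ has an equivalent Sat-$k$ DNF with at most $n^\alpha$ terms. Fix the irrelevant variables and apply Lemma 2(b). This gives a Sat-$k$ DNF for $f_G$ of width at most $3\alpha\log n=Cw$. By Lemmas 9 and 13, $\varphi$ is satisfiable. □

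### 4.3 Learning with Sat-k hypotheses

Let $\mathcal C_n$ be the class of functions on $n$ variables that have both a disjoint $(\log n)$-DNF and a $(\log n)$-CNF with at most $n$ clauses.

**Theorem 15.** *Let $k\ge1$ be a constant. Suppose that $\mathcal C_n$ is exactly learnable in time polynomial in $n$, $d(f)$ and $c(f)$ with membership and equivalence queries, where the equivalence queries and the output are Sat-$k$ DNFs of any width. Then P = NP. If the learner is randomized, the conclusion is NP = RP.*

*Proof.* On $\mathcal C_n$ we have $d(f),c(f)\le n$, so the learner runs in time $n^\alpha$ for some constant $\alpha$. Given $\varphi$, compute the formula $F$ of Theorem 14 and simulate the learner for $n^\alpha$ steps. Answer membership queries by evaluating $F$. Answer equivalence queries by Proposition 1, applied with $k+1$, and reject if a query is not a Sat-$k$ DNF. Accept if the learner outputs a Sat-$k$ DNF equivalent to $F$, which we check in the same way.

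If $\varphi$ is satisfiable, then $F\in\mathcal C_n$, and we accept whenever the learner succeeds. Otherwise no such DNF can be written in $n^\alpha$ steps, and we always reject. □

The assumption cannot be weakened, as the Fourier argument of [**KM93**, **BF+94**] shows.

**Theorem 16.** *For every constant $k\ge1$, Sat-$k$ $\mathcal{O}(\log n)$-DNF is properly learnable from membership queries in deterministic polynomial time if and only if P = NP. This holds whether time is measured in $n$ alone or in $n$, $d(f)$ and $c(f)$.*

*Proof.* One direction follows from Theorem 15. For the other, let $w=\lfloor A\log n\rfloor$ bound the width of the target, and let $e=kw$.

By (1), the Fourier coefficients of a Sat-$k$ $w$-DNF are multiples of $2^{-e}$. By Parseval's identity, their absolute values sum to at most $2^e$. Let $g$ be the difference of two inequivalent Sat-$k$ $w$-DNFs. Then $\mathbb E[g^2]\ge4^{-e}$, and the absolute values of the Fourier coefficients of $g^2$ sum to at most $4^{e+1}$.

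By [**NN93**], we can construct in time polynomial in $n/\varepsilon$ a multiset $U\subseteq\{0,1\}^n$ on which every nonconstant $\pm1$-valued parity has average at most $\varepsilon$ in absolute value. Take $\varepsilon=4^{-2e-2}$. The average of $g^2$ on $U$ is then at least $4^{-e}-4^{-e-1}>0$. So the values on $U$ identify the target among the Sat-$k$ $w$-DNFs.

Query all of $U$. Finding a Sat-$k$ $w$-DNF consistent with the answers is an NP search problem, since such a formula has at most $k2^w$ terms and can be checked by Proposition 1. If P = NP, we find one in polynomial time. □

Theorem 15 cannot be extended to time $n^{\mathcal{O}(\log n)}$. In that time a learner can interpolate the polynomial of the target from the assignments with at most $kw$ ones. It can then build the decision tree described after Theorem 5, finding implicants by exhaustive search, and output its accepting paths. That hypothesis may have quasi-polynomial size. By Theorem 14, a quasi-polynomial-time learner with Sat-$k$ hypotheses of polynomial size would put NP in quasi-polynomial time.

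## 5 Conclusions

Unless P = NP, the Fourier and depth-3 hypotheses known for Sat-$k$ $\mathcal{O}(\log n)$-DNF, with $k$ constant, cannot be replaced in polynomial time by Sat-$k'$ DNF formulas for any constant $k'$. Charging for the CNF size of the target does not help. The obstacle is purely computational, since polynomially many non-adaptive queries identify the target.

Three questions remain. First, we prove NP-hardness for every constant gap in width, while the decision tree loses a factor $\mathcal{O}(\log n)$. We do not know whether a gap of $(\log n)^{\Omega(1)}$ is NP-hard. Second, our targets have small and narrow CNFs, but an assignment may falsify many of their clauses. It would be interesting to prove NP-hardness when both the target and its negation are disjoint $\mathcal{O}(\log n)$-DNFs. Third, [**Dom96**] also asks about proper learning of $\mathcal{O}(\log n)$-CDNF, where the terms of the hypothesis may overlap freely. Our proof uses the bound on overlap in an essential way and does not address that question.
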